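# Sharp input-to-state gains for time-varying parabolic systems on an interval with Dirichlet disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the systems $x_t=(a(t,z)x_z)_z$ in $L^2(0,1)$, with a Dirichlet disturbance at one end and a symmetric diffusion matrix of arbitrary size satisfying $\lambda I\le a\le\Lambda I$, where $0<\lambda<\Lambda$. Put
$$\alpha_*=\frac{(\sqrt\Lambda-\sqrt\lambda)^2}{4(\Lambda+\lambda)}.$$
We prove that the worst input-to-state stability (ISS) gain among coefficients with Lipschitz constant $L\ge1$ in time has exact order $L^{\alpha_*}$. Without time regularity of $a$, an ISS estimate that is uniform in the number of components holds for inputs with a concave modulus of continuity $\omega$ if and only if $\int_0^1\omega(h)h^{-1-\alpha_*}dh<\infty$. For each $0<\alpha<\alpha_*$ we construct an exponentially stable system, with smooth coefficients and finitely many components, in which a scalar input vanishing at infinity in the $C^\alpha$ norm produces an unbounded trajectory. The upper bounds come from a weighted Lyapunov function, and the examples come from its equality case.

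## Introduction

Input-to-state stability [18] bounds the state of a system by a decaying function of the initial condition plus a gain applied to the input. The infinite-dimensional theory is surveyed in [16]. For time-varying linear equations with uniformly bounded input operators, Heni, Mironchenko, Wirth, Damak and Hammami [8, Theorem 4.5] show that ISS, integral ISS (iISS) and uniform exponential stability are equivalent. Their theorem puts no restriction on how fast the generator varies. They propose time-varying parabolic equations with boundary disturbances as the next case to study.

**Dirichlet disturbances.** For time-invariant parabolic equations, ISS with respect to finite-dimensional boundary inputs is known in considerable generality [9, 11]. Scalar equations can be treated by comparison and truncation arguments [15, 20]. These arguments do not extend to coupled diffusion, for which the maximum principle fails [13]. Estimates for time-varying equations involving the derivative of the input appear in [2], and variational theory accepts Dirichlet data with a quarter of a time derivative [14].

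For parabolic systems with measurable coefficients, rougher data are treated in [1] when the coefficients do not depend on the transversal variable. Counterexamples for rough scalar equations concern singular parabolic measures [7] and Sobolev estimates [6]. We know of no earlier determination of the input regularity that given ellipticity bounds require.

**Contribution.** We determine how much of the equivalence in [8] survives for symmetric divergence-form systems on an interval with a Dirichlet input.

- Suppose that $|\partial_ta|\le L$, $|u|\le1$ and $|\dot u|\le N$, where $L,N\in[1,\infty]$. The largest state reachable from rest, over all numbers of components, has norm comparable to $\min\{L,N\}^{\alpha_*}$ (Theorem 5.1).
- We characterize the concave input moduli that give a gain uniform over all coefficients and all numbers of components. On the Hölder scale the condition is $\alpha>\alpha_*$ (Theorem 5.2).
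- Below $\alpha_*$ the estimate fails for a single smooth finite system with a scalar input (Theorem 5.3). If $\Lambda/\lambda$ may be large, four components suffice for every $\alpha<1/4$ (Proposition 6.1).

For instance, $\Lambda/\lambda=4$ gives $\alpha_*=1/20$. The number of components in our examples depends on $\alpha$, and we do not determine the optimal exponent for a fixed number $n\ge2$. For $n=1$ the maximum principle bounds the gain by one.

Several tools are borrowed. Power weights with explicit conditions on $\Lambda/\lambda$ are the basis of Koshelev's regularity theory [12]. The identity (2.3) is a form of the isometry of the identity minus a Hardy operator [3, 10], and (1.3) is the inequality behind the Kantorovich inequality. Choosing a solution first and fitting coefficients to it is a familiar way to obtain counterexamples for systems [5, 19].

Section 1 introduces the systems and Section 2 the Lyapunov function. Sections 3 and 4 contain the upper estimates and the extremal constructions, which Section 5 combines. Section 6 gives two examples.

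**Notation.** $U$ is a separable real Hilbert space with inner product $v\cdot w$. Its norm and the operator norm are both written $|\cdot|$. Complex spaces are regarded as real ones, so $v\cdot w=\operatorname{Re}(v\bar w)$ in $\mathbb C$. The state space $X=L^2(0,1;U)$ has norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. We fix $0<\lambda<\Lambda$ and set
$$\mu=\sqrt{\lambda\Lambda},\qquad \kappa=\frac{2\mu}{\lambda+\Lambda}\in(0,1),\qquad\text{so that}\qquad \alpha_*=\frac{1-\kappa}{4}.$$
For $0<\delta\le1$ let $\ell_\delta(z)=\max\{1-z/\delta,0\}$. In Sections 2 and 3, the positive constants $C,c$ depend only on $\lambda,\Lambda$. Later they may also depend on a fixed construction, but never on $t,z,L,N$. The terms ISS, local ISS (LISS) and iISS are used as in [8].

## 1. Time-varying parabolic systems

We consider
$$x_t=(a(t,z)x_z)_z,\qquad x(t,0)=u(t),\qquad x(t,1)=0,\qquad x(t_0)=x_0. \tag{1.1}$$

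**Definition 1.1.** The class $\mathcal A(U)=\mathcal A_\infty(U)$ consists of the strongly measurable maps $a$ on $\mathbb R\times(0,1)$ whose values are self-adjoint operators on $U$ with $\lambda I\le a\le\Lambda I$. For $1\le L<\infty$, the subclass $\mathcal A_L(U)$ is defined by
$$|a(t,z)-a(s,z)|\le L|t-s|.$$
A coefficient is *smooth* if $\dim U<\infty$ and $a\in C^\infty(\mathbb R\times[0,1])$.

Unless stated otherwise, inputs $u:\mathbb R\to U$ are bounded and locally Lipschitz. A solution is a function satisfying (1.1) weakly such that, for each $T>t_0$,
$$x-\ell_1u\in\mathcal W:=L^2(t_0,T;H_0^1)\cap H^1(t_0,T;H^{-1}).$$
Here $\ell_1$ can be replaced by any $\ell_\delta$. By Lions' theorem [4, Chapter XVIII], there is a unique solution for each $x_0\in X$. Moreover, $\mathcal W\subset C([t_0,T];X)$, and the product rule holds for inner products of elements of $\mathcal W$.

For $u=0$ we have $\frac d{dt}\|x\|^2\le-2\lambda\|x_z\|^2$. Hence the evolution family satisfies
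$$\|W(t,t_0)\|\le e^{-\lambda\pi^2(t-t_0)}. \tag{1.2}$$
By linearity and translation, it suffices to estimate the solution with $t_0=0$ and $x_0=0$. We call it the *response* to $u$.

Ellipticity will enter through the quadratic form
$$Q(f,g)=(\lambda+\Lambda)f\cdot g-|f|^2-\mu^2|g|^2.$$
Since $(a-\lambda I)(\Lambda I-a)\ge0$,
$$Q(ag,g)\ge0,\qquad g\in U. \tag{1.3}$$

**Definition 1.2.** For $L,N\in[1,\infty]$, let $\Gamma(L,N)$ be the supremum of $\|x(t)\|$ over all $t\ge0$, all $n$, all smooth $a\in\mathcal A_L(\mathbb R^n)$, and all responses to smooth inputs with $|u|\le1$ and $|\dot u|\le N$.

Thus $\Gamma(L,\infty)$ is the worst ISS gain in the usual supremum norm. The next lemma shows that allowing rough coefficients or infinite-dimensional $U$ does not change $\Gamma$.

**Lemma 1.3.** *Let $a\in\mathcal A_L(U)$ and $T>0$. The response to an input $u$ is a limit in $C([0,T];X)$ of responses for smooth coefficients of class $\mathcal A_L$ on finite-dimensional subspaces. The approximating inputs are smooth and converge uniformly to $u$ on $[0,T]$. They obey every supremum bound and modulus of continuity that $u$ obeys.*

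*Proof.* Suppose that $a_k\in\mathcal A(U)$ converges strongly to $a$ almost everywhere, and that $u_k\to u$ in $H^1(0,T;U)$. Let $x_k$ be the responses, and put $w_k=\ell_1(u_k-u)$ and $v_k=x_k-x-w_k$. Then
$$\partial_tv_k-(a_k\partial_zv_k)_z=\big((a_k-a)x_z+a_k\partial_zw_k\big)_z-\partial_tw_k.$$
The right side tends to zero in $L^2(0,T;H^{-1})$ by dominated convergence, and $v_k(0)\to0$. The energy estimate gives $x_k\to x$ in $C([0,T];X)$.

Apply this first to $a_k=\Pi_ka\Pi_k+\lambda(I-\Pi_k)$ and $u_k=\Pi_ku$, where the finite-rank orthogonal projections $\Pi_k$ increase to $I$. The responses take values in $\Pi_kU$. Then extend the coefficient by $\lambda I$ outside $0<z<1$, and mollify both coefficient and input. These operations preserve the stated bounds. ∎

## 2. A weighted Lyapunov function

For $0<\delta\le1$ put $\rho(z)=z+4\delta$ and
$$V_\delta(y)=\int_0^1\rho^{-\kappa}|y|^2\,dz.$$

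**Proposition 2.1.** *Let $a\in\mathcal A(U)$, and let $y$ solve (1.1) with zero input. Write $g=y_z$, $f=ag$ and $P=g-(1+\kappa)y/\rho$. For almost every time,*
$$\frac d{dt}V_\delta(y)=-\frac{2}{(1+\kappa)(\lambda+\Lambda)}\int_0^1\rho^{-\kappa}\big(Q(f,g)+|f+\mu P|^2\big)\,dz. \tag{2.1}$$
*Consequently,*
$$\frac d{dt}V_\delta(y)\le-c\,\delta^{-\kappa}\int_0^\delta|y_z|^2dz. \tag{2.2}$$

*Proof.* Expanding the square gives
$$\rho^{-\kappa}(|P|^2-|g|^2)=-(1+\kappa)(\rho^{-1-\kappa}|y|^2)_z.$$
Since $y$ vanishes at both ends,
$$\int_0^1\rho^{-\kappa}|P|^2=\int_0^1\rho^{-\kappa}|g|^2. \tag{2.3}$$
Testing the equation with $\rho^{-\kappa}y$ gives
$$\frac d{dt}V_\delta(y)=-2\int_0^1\rho^{-\kappa}f\cdot(g-\kappa y/\rho)=-\frac2{1+\kappa}\int_0^1\rho^{-\kappa}f\cdot(g+\kappa P).$$
As $(\lambda+\Lambda)\kappa=2\mu$, we have
$$(\lambda+\Lambda)f\cdot(g+\kappa P)=Q(f,g)+|f+\mu P|^2+\mu^2(|g|^2-|P|^2).$$
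Together with (2.3), this proves (2.1).

On $(0,\delta)$ we have $4\delta\le\rho\le5\delta$ and $\|y\|_{L^2(0,\delta)}\le\delta\|g\|_{L^2(0,\delta)}$. Since $f+\mu P=(a+\mu I)g-\mu(1+\kappa)y/\rho$, it follows that
$$\|f+\mu P\|_{L^2(0,\delta)}\ge(\lambda+\mu/2)\|g\|_{L^2(0,\delta)}.$$
Now (1.3) and (2.1) imply (2.2). ∎

**Corollary 2.2.** *Suppose in addition that $y$ starts at time zero with $\|y(0)\|\le1$. Put $E_\delta(s)=\int_0^\delta|y_z(s,z)|^2dz$. Then*
$$\int_\tau^\infty E_\delta\,ds\le C\delta^\kappa\tau^{-\kappa/2}e^{-\lambda\pi^2\tau}\quad(\tau>0),\qquad \int_0^\infty E_\delta^{1/2}ds\le C\delta^{\kappa/2}. \tag{2.4}$$

*Proof.* The inequalities of Hölder and Hardy give
$$V_\delta(y)\le\|y/z\|^\kappa\|y\|^{2-\kappa}\le2\|y_z\|^\kappa\|y\|^{2-\kappa}.$$
By the energy estimate, some $s\in(\tau/2,\tau)$ satisfies $\|y_z(s)\|^2\le\|y(\tau/2)\|^2/(\lambda\tau)$. Using (2.2) and (1.2), we get
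$$V_\delta(y(\tau))\le V_\delta(y(s))\le C\tau^{-\kappa/2}e^{-\lambda\pi^2\tau}.$$
Integrating (2.2) proves the first bound. For the second, apply Cauchy–Schwarz on each interval $(2^j,2^{j+1})$ and sum over $j\in\mathbb Z$. ∎

## 3. ISS estimates

Let $x$ be the response to $u$, and fix $T>0$ and a unit vector $\xi\in X$. Let $y(s)$ solve the undisturbed equation with coefficient $a(T-s,z)$ and $y(0)=\xi$. Write $f=a(T-s,z)y_z$ for its flux. Corollary 2.2 applies to $y$.

For $0<\varepsilon\le1$ put $w=\ell_\varepsilon u$. By symmetry of $a$,
$$\frac d{dt}\langle x(t)-w(t),y(T-t)\rangle=-\langle w_t,y(T-t)\rangle-\langle w_z,f(T-t)\rangle.$$
Therefore
$$\begin{aligned}\langle x(T),\xi\rangle={}&\langle w(T),\xi\rangle-\langle w(0),y(T)\rangle\\&+\int_0^T\!\!\int_0^\varepsilon\Big(\varepsilon^{-1}u(T-s)\cdot f-\ell_\varepsilon\,\dot u(T-s)\cdot y\Big)dz\,ds.\end{aligned} \tag{3.1}$$

### 3.1. Inputs of bounded rate

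**Theorem 3.1.** *If $a\in\mathcal A(U)$, $|u|\le1$ and $|\dot u|\le N$ with $1\le N<\infty$, then the response satisfies $\|x(T)\|\le CN^{\alpha_*}$ for all $T\ge0$.*

*Proof.* Take $\varepsilon=N^{-1/2}$. We have
$$\int_0^\varepsilon|f|\,dz\le\Lambda\varepsilon^{1/2}E_\varepsilon^{1/2},\qquad\int_0^\varepsilon|y|\,dz\le\varepsilon^{3/2}E_\varepsilon^{1/2}.$$
Thus (3.1) and (2.4) give
$$|\langle x(T),\xi\rangle|\le2+(\Lambda+1)\varepsilon^{-1/2}\int_0^\infty E_\varepsilon^{1/2}ds\le C\varepsilon^{(\kappa-1)/2}=CN^{\alpha_*}.\qquad∎$$

### 3.2. Coefficients of bounded rate

**Theorem 3.2.** *Let $a\in\mathcal A_L(U)$ with $1\le L<\infty$, and let $1/\alpha_*<p\le\infty$. Then*
$$\|x(t)\|\le e^{-\lambda\pi^2(t-t_0)}\|x_0\|+C_pL^{\alpha_*}\|u\|_{L^p(t_0,t;U)},$$
*where $C_p$ depends only on $p,\lambda,\Lambda$.*

*Proof.* By (1.2) and Lemma 1.3, it suffices to treat responses for smooth $a$. Parabolic regularity then makes $y$ smooth on $(0,\infty)\times[0,1]$. Put $\delta=L^{-1/2}$, $\ell=\ell_\delta$, $E=E_\delta$ and
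$$M(s)=\max_{0\le z\le\delta/2}|f(s,z)|.$$
Letting $\varepsilon\to0$ in (3.1) gives
$$|\langle x(T),\xi\rangle|\le\int_0^T|u(T-s)|M(s)\,ds. \tag{3.2}$$

Define $D=\int_0^1\ell^2|y_s|^2dz$ and $B=\int_0^1\ell^2f\cdot y_z\,dz$, so that $0\le B\le\Lambda E$. Since $y_s=f_z$ and $y_s(s,0)=0$, integration by parts yields
$$B'\le LE-2D+4\Lambda\delta^{-1}E^{1/2}D^{1/2}\le-D+CLE.$$
Integrate from $s_0$ to $2\tau$ and average over $s_0\in(\tau/2,\tau)$. This gives
$$\int_\tau^{2\tau}D\le C(L+\tau^{-1})\int_{\tau/2}^{2\tau}E.$$
Moreover, $\ell\ge1/2$ on $[0,\delta/2]$ and $\ell(\delta)=0$, so
$$M^2\le8\|\ell f\|\,\|(\ell f)_z\|\le C\big(L^{1/2}E+E^{1/2}D^{1/2}\big).$$
Combining these estimates with (2.4), we obtain
$$\int_\tau^{2\tau}M^2\le C(L+\tau^{-1})^{1/2}\int_{\tau/2}^{2\tau}E\le CL^{2\alpha_*}\tau^{2\alpha_*-1}e^{-c\tau}.$$
The conjugate exponent $p'$ is less than two, so
$$\|M\|_{L^{p'}(\tau,2\tau)}\le CL^{\alpha_*}\tau^{\alpha_*-1/p}e^{-c\tau}.$$
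Sum over $\tau=2^j$, $j\in\mathbb Z$, and apply Hölder's inequality in (3.2). ∎

**Remark 3.3.** Taking $p$ finite extends the solution map continuously to piecewise continuous inputs, with trajectories continuous in $X$. For $L<\infty$ the resulting system is ISS and iISS. Every smooth coefficient is Lipschitz on bounded time intervals, so it also defines a forward complete control system in the sense of [8, Section 1].

## 4. Construction of extremal systems

The dissipation in (2.1) vanishes when $Q(f,g)=0$ and $f+\mu P=0$. We now construct backward solutions that satisfy these equations in the limit $\delta=0$, together with finite-dimensional substitutes.

### 4.1. Adjoint pairs

**Definition 4.1.** Let $0<\alpha<1/4$ and $\dim U\ge2$. An *adjoint pair of order $\alpha$* consists of functions $y,f:\mathbb R\times(0,1]\to U$ such that $y$, $f$ and $g=y_z$ are $C^1$,
$$y_t+f_z=0,\qquad Q(f,g)\ge0,\qquad|g|\ge cz^{-2\alpha}, \tag{4.1}$$
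and
$$z^{-1}|y|+|h|+z|h_z|+z^2|h_t|\le Cz^{-2\alpha}\qquad\text{for }h\in\{f,g\}. \tag{4.2}$$

**Lemma 4.2.** *For each adjoint pair there is $a\in\mathcal A(U)$ with $f=ay_z$ and $z|a_z|+z^2|a_t|\le C$.*

*Proof.* Put $m=(\Lambda+\lambda)/2$, $r=(\Lambda-\lambda)/2$, $e=g/|g|$ and $b=(f-mg)/|g|$. The identity
$$Q(f,g)=r^2|g|^2-|f-mg|^2 \tag{4.3}$$
shows that $|b|\le r$. Define
$$S=e\otimes b+b\otimes e-(e\cdot b)I,\qquad a=mI+S.$$
Write $b=b_1e+b_2e'$ with a unit vector $e'\perp e$. On the span of $e,e'$, the operator $S$ has matrix $\begin{pmatrix}b_1&b_2\\b_2&-b_1\end{pmatrix}$. On the orthogonal complement it equals $-b_1I$. Thus $Se=b$ and $|S|=|b|$, which gives $ag=f$ and $\lambda I\le a\le\Lambda I$. The derivative bounds follow from (4.2) and the lower bound on $|g|$. ∎

Fix $\zeta\in C_c^\infty(0,1)$ with $\int\zeta=1$. Whenever the limit exists, put
$$J(u)=\lim_{z\to0}\int_0^1\zeta(t)\,u(t)\cdot f(t,z)\,dt.$$

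**Lemma 4.3.** *Fix an adjoint pair of order $\alpha$ and the coefficient $a$ of Lemma 4.2. Let $u$ be an input for which $J(u)$ exists. The following hold with constants independent of $u$.*

*(i) The response for $a$ satisfies $|J(u)|\le C\max_{[0,1]}\|x\|$.*

*(ii) For each $1\le L<\infty$ there is $\tilde a\in\mathcal A_L(U)$ such that, if $|u|\le1$ and $|\dot u|\le N$ with $1\le N<\infty$, the response for $\tilde a$ satisfies*
$$|J(u)|\le C\max_{[0,1]}\|x\|+CN^{1/4}L^{\alpha-1/4}.$$

*Proof.* Choose a smooth $\eta$ with $\eta=1$ on $[0,1/2]$ and $\eta(1)=0$. Put $Y=\zeta(t)\eta(z)y$. Then $|Y_z|\le Cz^{-2\alpha}$, and
$$Y_t+(aY_z)_z=R,\qquad R=\zeta'\eta y+\zeta\big(\eta'f+(\eta'ay)_z\big).$$
The function $R$ is bounded. Since $\alpha<1/4$ and $y\to0$ as $z\to0$, we have $Y\in\mathcal W$.

Let $x$ be the response for any $\tilde a\in\mathcal A(U)$, and put $w=\ell_\delta u$. Integrating the derivative of $\langle x-w,Y\rangle$ gives
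$$0=\int_0^1\Big(\langle(a-\tilde a)x_z,Y_z\rangle-\langle w_z,aY_z\rangle-\langle w_t,Y\rangle+\langle x-w,R\rangle\Big)dt.$$
For $\delta\le1/2$, the second term contributes $\delta^{-1}\int_0^\delta\int_0^1\zeta u\cdot f\,dt\,dz$. As $\delta\to0$ this tends to $J(u)$, while $w$ and $w_t$ tend to zero in $L^2(0,1;X)$. Hence
$$J(u)=\int_0^1\Big(\langle(\tilde a-a)x_z,Y_z\rangle-\langle x,R\rangle\Big)dt. \tag{4.4}$$
Taking $\tilde a=a$ proves (i).

For (ii), let $\tilde a(t,z)$ be the average of $a(\cdot,z)$ over $[t,t+\Lambda/L]$. Then $\tilde a\in\mathcal A_L(U)$ and $|\tilde a-a|\le C\min\{1,(Lz^2)^{-1}\}$. Consequently,
$$\|(\tilde a-a)Y_z\|^2\le C\int_0^\infty z^{-4\alpha}\min\{1,L^{-2}z^{-4}\}\,dz\le CL^{2\alpha-1/2}.$$
To estimate $x_z$, take $\delta=N^{-1/2}$ and $v=x-w$. We have $\|w_z\|\le N^{1/4}$ and $|\langle w_t,v\rangle|\le N^{1/4}\|v_z\|$, so
$$\tfrac12\tfrac d{dt}\|v\|^2+\lambda\|v_z\|^2\le(\Lambda+1)N^{1/4}\|v_z\|.$$
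Since $\|v(0)\|\le1$, it follows that $\int_0^1\|x_z\|^2dt\le CN^{1/2}$. Cauchy–Schwarz in (4.4) completes the proof. ∎

### 4.2. The critical pair

**Lemma 4.4.** *For $0<\beta<1$ there is a smooth function $\varphi:(0,\infty)\to\mathbb C$ such that*
$$i\varphi(0+)=1,\qquad|\varphi|+s^{-1}|\varphi'|+|\varphi''|+s|\varphi'''|\le Ce^{-cs}, \tag{4.5}$$
*and*
$$\int_0^\infty s^{-\beta}Q(i\varphi,\varphi'')\,ds=2\Big(\frac\beta\kappa-1\Big)\int_0^\infty s^{-\beta}|\varphi|^2ds. \tag{4.6}$$

*Proof.* Put $\nu=1+\beta/2$, $\theta=\mu^{-1/2}e^{-i\pi/4}$ and $\varphi(s)=c_0s^\nu K_\nu(\theta s)$, where $K_\nu$ is the modified Bessel function and $c_0\in\mathbb C$. The Bessel equation and recurrence relations [17, Chapter 10] give $\varphi'=-c_0\theta s^\nu K_{\nu-1}(\theta s)$ and
$$P:=\varphi''-(1+\beta)\varphi'/s=-i\varphi/\mu. \tag{4.7}$$
For $\sigma>0$, the function $s^\sigma K_\sigma(\theta s)$ has a finite nonzero limit at zero and decays exponentially at infinity. We can therefore choose $c_0$ with $i\varphi(0+)=1$, and the bounds on $\varphi$ and $\varphi'/s$ follow. Equation (4.7) and its derivative give the rest of (4.5).

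Let $A=\int_0^\infty s^{-\beta}|\varphi|^2$. The computation leading to (2.3) applies to $\varphi'$, because $s^{-1-\beta}|\varphi'|^2$ vanishes at zero and infinity. It gives
$$\mu^2\int_0^\infty s^{-\beta}|\varphi''|^2=\mu^2\int_0^\infty s^{-\beta}|P|^2=A.$$
Next put $j=(i\varphi)\cdot\varphi'$ and $B=\int_0^\infty s^{-1-\beta}j$. Then $j=O(s)$ at zero and $j'=(i\varphi)\cdot\varphi''$. Integration by parts gives
$$\int_0^\infty s^{-\beta}(i\varphi)\cdot\varphi''=\beta B.$$
Taking the inner product of (4.7) with $s^{-\beta}i\varphi$ and integrating, we get $\beta B-(1+\beta)B=-A/\mu$. Thus $B=A/\mu$. The left side of (4.6) is therefore $(\lambda+\Lambda)\beta A/\mu-2A$, as claimed. ∎

For $\alpha=(1-\beta)/4$ and $\xi>0$, define the modes
$$y^\xi=\xi^{2\alpha-1}\varphi'(\xi z)e^{-i\xi^2t},\qquad f^\xi=i\xi^{2\alpha}\varphi(\xi z)e^{-i\xi^2t}. \tag{4.8}$$
They satisfy $y^\xi_t+f^\xi_z=0$ and
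$$Q(f^\xi,y^\xi_z)=\xi^{4\alpha}Q(i\varphi,\varphi'')(\xi z).$$
By (4.5), the left side of (4.2) for a single mode is at most
$$Cz^{-2\alpha}(\xi z)^{2\alpha}e^{-c\xi z}. \tag{4.9}$$

**Proposition 4.5.** *In $U=L^2((0,\infty),d\xi/\xi;\mathbb C)$ there is an adjoint pair of order $\alpha_*$ with the following property. For each $N\ge1$ there is an input $u_N$ with*
$$|u_N|=1,\qquad|\dot u_N|\le N,\qquad J(u_N)=c_1N^{\alpha_*},$$
*where $c_1>0$ is independent of $N$.*

*Proof.* Take $\beta=\kappa$, so that $\alpha=\alpha_*$. Define $y(t,z)(\xi)=y^\xi(t,z)$ and $f(t,z)(\xi)=f^\xi(t,z)$. The bound (4.9) and dominated convergence give the required differentiability and (4.2). Substituting $s=\xi z$ and using (4.6), we find
$$|g|^2=z^{-4\alpha}\int_0^\infty s^{-\kappa}|\varphi''|^2ds,\qquad Q(f,g)=z^{-4\alpha}\int_0^\infty s^{-\kappa}Q(i\varphi,\varphi'')\,ds=0.$$
This proves (4.1).

Let $u_N(t)(\xi)=e^{-i\xi^2t}$ for $e^{-1}\sqrt N\le\xi\le\sqrt N$, and let it be zero otherwise. Then $|u_N|=1$ and $|\dot u_N|\le N$. The oscillating factors cancel in $u_N\cdot f$, so
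$$J(u_N)=\int_{\sqrt N/e}^{\sqrt N}\xi^{2\alpha-1}d\xi=\frac{1-e^{-2\alpha}}{2\alpha}N^\alpha.\qquad∎$$

### 4.3. Finitely many components

**Proposition 4.6.** *Let $0<\alpha<\alpha_*$. For some $d$ there is an adjoint pair of order $\alpha$ in $\mathbb C^d$ such that, along a sequence $N\to\infty$,*
$$J\big(\cos(N\cdot)e_0\big)=\tfrac12N^\alpha+O(N^{\alpha-1}). \tag{4.10}$$
*Here $e_0,\dots,e_{d-1}$ is the standard basis.*

*Proof.* Take $\beta=1-4\alpha>\kappa$. For $q>1$ and $d\in\mathbb N$ set
$$y=\sum_{k\in\mathbb Z}y^{q^k}e_{k\bmod d},\qquad f=\sum_{k\in\mathbb Z}f^{q^k}e_{k\bmod d}. \tag{4.11}$$
By (4.9), these series and the required derivatives converge locally uniformly. Thus (4.2) holds and $y_t+f_z=0$.

Expand $z^{4\alpha}Q(f,g)$ in the modes. Its diagonal part is
$$\sum_kG(\ln z+k\ln q),\qquad G(\sigma)=e^{4\alpha\sigma}Q(i\varphi,\varphi'')(e^\sigma).$$
By (4.5) we have $G,G'\in L^1(\mathbb R)$, and by (4.6) we have $\int G>0$. The sum differs from $(\ln q)^{-1}\int G$ by at most $\|G'\|_{L^1}$. Fix $q$ so close to one that the sum is at least $2$ for all $z$.

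Off-diagonal terms arise only from indices congruent modulo $d$. With $s_k=q^kz$, their total absolute value is at most
$$C\sum_{k\in\mathbb Z}s_k^{4\alpha}e^{-cs_k}\sum_{l\ge1}q^{-2\alpha ld}.$$
The sum over $k$ is bounded uniformly in $z$, so this expression is at most $1$ for large $d$. Hence $Q(f,g)\ge z^{-4\alpha}$. By (4.3), this also gives the lower bound on $|g|$.

Finally, let $N=q^{2k}$ with $k\in d\mathbb N$, and write $\hat\zeta(\tau)=\int\zeta(t)e^{-i\tau t}dt$. Since $|\hat\zeta(\tau)|\le C/(1+|\tau|)$, dominated convergence gives
$$J\big(\cos(N\cdot)e_0\big)=\frac12\sum_{l\in d\mathbb Z}q^{2\alpha l}\operatorname{Re}\big(\hat\zeta(q^{2l}-N)+\hat\zeta(q^{2l}+N)\big).$$
The term $l=k$ equals $\frac12N^\alpha+O(N^{\alpha-1})$. For $l\ne k$ we have $|q^{2l}\pm N|\ge c\max\{q^{2l},N\}$, so the remaining terms sum to $O(N^{\alpha-1})$. ∎

## 5. Sharp criteria for ISS

### 5.1. The optimal gain

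**Theorem 5.1.** *There are $c,C>0$, depending only on $\lambda,\Lambda$, such that*
$$c\min\{L,N\}^{\alpha_*}\le\Gamma(L,N)\le C\min\{L,N\}^{\alpha_*},\qquad L,N\in[1,\infty].$$

*Proof.* The upper bound follows from Theorem 3.1 and from Theorem 3.2 with $p=\infty$.

For finite $L,N$, Proposition 4.5, Lemma 4.3(ii) and Lemma 1.3 give
$$c_1N^{\alpha_*}\le C\,\Gamma(L,N)+CN^{\alpha_*}(N/L)^{\kappa/4}.$$
Hence there is $K\ge1$ such that $\Gamma(KN,N)\ge cN^{\alpha_*}$ for all $N\ge1$. Since $\Gamma$ is nondecreasing in both arguments, the lower bound follows whenever $\min\{L,N\}\ge K$, including infinite values.

In the remaining case take $a=\lambda$ and $u=1$ in dimension one. The response converges to $1-z$, so $\Gamma(L,N)\ge1/\sqrt3$. ∎

### 5.2. The optimal regularity of inputs

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(h)>0$ for $h>0$. Put
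$$\|u\|_\omega=\sup_t|u(t)|+\sup_{t\ne s}\frac{|u(t)-u(s)|}{\omega(|t-s|)}.$$
For $\omega(h)=h^\alpha$ this is the $C^\alpha$ norm. Consider the estimate
$$\|x(t)\|\le e^{-\lambda\pi^2(t-t_0)}\|x_0\|+\gamma\|u\|_\omega,\qquad t\ge t_0. \tag{5.1}$$

**Theorem 5.2.** *The following are equivalent.*

*(i) $\int_0^1\omega(h)h^{-1-\alpha_*}dh<\infty$.*

*(ii) There is $\gamma<\infty$ such that (5.1) holds for all $U$, all $a\in\mathcal A(U)$, and all inputs and initial data.*

*(iii) There is $\gamma<\infty$ such that (5.1) holds for all $n$, all smooth $a\in\mathcal A(\mathbb R^n)$ and all responses to smooth inputs.*

*In particular, for $C^\alpha$ inputs with $0<\alpha\le1$, these statements hold exactly when $\alpha>\alpha_*$.*

*Proof.* (i) ⇒ (ii). Let $\|u\|_\omega\le1$ and put $v_j(t)=2^j\int_{t-2^{-j}}^tu(s)\,ds$ for $j\ge0$. Then $|v_0|\le1$, $|\dot v_0|\le2$, and
$$|v_{j+1}-v_j|\le3\omega(2^{-j}),\qquad|\dot v_{j+1}-\dot v_j|\le3\cdot2^j\omega(2^{-j}).$$
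By Theorem 3.1 and linearity, the responses to all the $v_j$ are bounded by
$$C+C\sum_{j\ge0}2^{j\alpha_*}\omega(2^{-j}),$$
which is finite by (i). Since $v_j\to u$ in $H^1_{\rm loc}$, the bound passes to the response to $u$, as in the proof of Lemma 1.3.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). By Lemma 1.3, the estimate extends to responses for the coefficient associated with Proposition 4.5. Lemma 4.3(i) then gives $|J(u)|\le C\gamma\|u\|_\omega$.

Let $\omega_k$ interpolate $\omega$ linearly at the points $0,2^{-k},2^{-k+1},\dots,1$, and let it be constant on $[1,\infty)$. Concavity gives $\omega_k\le\omega$ everywhere and $\omega_k\ge\omega/2$ on $[2^{-k},1]$. It also gives a representation
$$\omega_k(h)=\sum_{j=0}^kb_j\min\{1,2^jh\},\qquad b_j\ge0.$$
Set $u=\sum_{j=0}^kb_ju_{2^j}$, with the inputs of Proposition 4.5. Then $|u|\le\omega(1)$ and $|u(t)-u(s)|\le2\omega_k(|t-s|)$. Thus $\|u\|_\omega\le\omega(1)+2$ for every $k$. On the other hand,
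$$J(u)=c_1\sum_{j=0}^kb_j2^{j\alpha_*}=c_1\alpha_*(1-\alpha_*)\int_0^\infty\frac{\omega_k(h)}{h^{1+\alpha_*}}dh\ge c\int_{2^{-k}}^1\frac{\omega(h)}{h^{1+\alpha_*}}dh.$$
Letting $k\to\infty$ proves (i). ∎

### 5.3. Loss of ISS in a single system

**Theorem 5.3.** *Let $0<\alpha<\alpha_*$. There exist $n$, a smooth $a\in\mathcal A(\mathbb R^n)$ and a smooth input $u$ with only one nonzero component such that*
$$\|u\|_{C^\alpha(\mathbb R)}\le1,\qquad\lim_{t\to\infty}\|u\|_{C^\alpha([t,\infty))}=0,$$
*and the response is unbounded in $X$. This system satisfies (1.2), but it is neither LISS nor iISS.*

*Proof.* Choose $\alpha<\alpha_1<\alpha_2<\alpha_*$. Take the pair of order $\alpha_2$ and the frequencies $N_j$ from Proposition 4.6, and identify $\mathbb C^d$ with $\mathbb R^{2d}$. Let $\psi\in C_c^\infty(0,1)$ equal one on the support of $\zeta$, and put
$$v_j(t)=N_j^{-\alpha_1}\psi(t)\cos(N_jt)e_0.$$
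Then $\|v_j\|_{C^\alpha}\le CN_j^{\alpha-\alpha_1}\to0$, whereas $J(v_j)\to\infty$ by (4.10). After passing to a subsequence, $\sum_j\|v_j\|_{C^\alpha}\le1$.

By Lemma 4.3(i), the maximum norms on $[0,1]$ of the responses to $v_j$ tend to infinity. Mollifying the coefficient as in Lemma 1.3, we obtain smooth coefficients $a_j$ whose responses $x_j$ to $v_j$ still satisfy $\max_{[0,1]}\|x_j\|\to\infty$.

Define $a(t,z)=a_j(t-2j,z)$ for $t\in[2j,2j+1]$, and fill the remaining time intervals by smooth convex combinations. Put $u(t)=\sum_jv_j(t-2j)$. This input has the stated bounds. Its response satisfies
$$x(2j+s)=W(2j+s,2j)x(2j)+x_j(s),\qquad0\le s\le1.$$
By (1.2), $\max_{[0,1]}\|x_j\|\le2\max_{[2j,2j+1]}\|x\|$. Hence $x$ is unbounded.

The individual pulses $v_j(\cdot-2j)$ have amplitudes tending to zero and supports of length at most one. Starting from rest at time $2j$, they produce arbitrarily large states. This excludes both LISS and iISS. ∎

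By [8, Theorems 2.4 and 2.6], a coercive LISS or iISS Lyapunov function for a forward complete system implies the corresponding property. The system above therefore has neither. Yet every system obtained by freezing its coefficient in time is ISS with one common gain, by Theorem 3.2 with $L=1$.

## 6. Examples

### 6.1. Quasilinear systems

Since Theorem 5.2(ii) requires no regularity of the coefficient, it also gives nonlinear estimates. Consider
$$x_t=\big(A(t,z,x,x_z)x_z\big)_z+\Psi(t,x)$$
with the boundary conditions of (1.1). Assume that $A$ is a Borel symmetric matrix function with $\lambda I\le A\le\Lambda I$, and that $\Psi:\mathbb R\times X\to X$ is Borel with $\|\Psi(t,x)\|\le r\|x\|$, where $r<\lambda\pi^2$. Let $\alpha_*<\alpha\le1$.

Any solution in the class of Section 1 defines a coefficient $a=A(t,z,x,x_z)$ as in Definition 1.1. Variation of constants and (5.1) give
$$\|x(t)\|\le e^{-\lambda\pi^2(t-t_0)}\|x_0\|+\gamma\|u\|_{C^\alpha}+r\int_{t_0}^te^{-\lambda\pi^2(t-s)}\|x(s)\|\,ds.$$
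By Gronwall's inequality, every such solution satisfies
$$\|x(t)\|\le e^{-(\lambda\pi^2-r)(t-t_0)}\|x_0\|+\frac{\gamma\lambda\pi^2}{\lambda\pi^2-r}\|u\|_{C^\alpha}.$$
The class contains the linear systems of Theorem 5.3, so the threshold $\alpha_*$ cannot be lowered.

### 6.2. Four components

The variational exponent $1/4$ is the limit of $\alpha_*$ as $\Lambda/\lambda\to\infty$. It can be approached by systems of fixed size.

**Proposition 6.1.** *For each Hölder exponent in $(0,1/4)$ there are $0<\lambda<\Lambda$ for which the conclusion of Theorem 5.3 holds with $n=4$.*

*Proof.* By the proof of Theorem 5.3, it suffices to construct, for each $\alpha\in(0,1/4)$ and suitable $\lambda,\Lambda$, an adjoint pair of order $\alpha$ in $\mathbb C^2$ satisfying (4.10).

Put $\beta=1-4\alpha$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and vanishes on $[2,\infty)$. For $q>4$ define
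$$j(s)=s^\beta\big(\chi(s)-\chi(qs)\big),\qquad\varphi(s)=-i\chi(s/2)\exp\Big(i\int_0^sj\Big).$$
This profile satisfies (4.5), with constants depending on $q$, and $(i\varphi)\cdot\varphi''=j'$. Moreover, $|\varphi|\le1$, and $\varphi$ vanishes on $[4,\infty)$. The function $\varphi''$ is supported in $[1/q,4]$ and satisfies $|\varphi''(s)|\le C_0s^{-4\alpha}$ with $C_0$ independent of $q$.

Use this profile in (4.8) and (4.11), with $d=2$. As before, $y_t+f_z=0$, and (4.2) and (4.10) hold. The diagonal part of $f\cdot g$ telescopes:
$$\sum_kq^{4\alpha k}j'(q^kz)=\frac d{dz}\Big(z^\beta\sum_k\big(\chi(q^kz)-\chi(q^{k+1}z)\big)\Big)=\beta z^{-4\alpha}.$$
For each $z$, at most two indices $k$ have $\varphi''(q^kz)\ne0$. For such $k$ we have $\varphi(q^lz)=0$ whenever $l\ge k+2$. The off-diagonal part is therefore bounded in absolute value by
$$2C_0z^{-4\alpha}\sum_{m\ge1}q^{-4\alpha m}.$$
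Fixing $q$ large gives $f\cdot g\ge\frac\beta2z^{-4\alpha}$.

Now take $\lambda=1/\Lambda$. Since $|f|+|g|\le Cz^{-2\alpha}$, we have $Q(f,g)\ge z^{-4\alpha}$ for large $\Lambda$. Together with (4.3), this proves (4.1). ∎

## 7. Conclusion

For coupled parabolic systems with Dirichlet inputs, uniform exponential stability does not imply ISS or iISS, even with smooth symmetric coefficients in one space dimension. A bound on the rate of either the coefficient or the input restores a finite gain. Over all numbers of components, the worst gain grows exactly like the power $\alpha_*$ of the smaller rate, so the weighted Lyapunov function of Section 2 loses only a constant factor. The corresponding exponent for a fixed number $n\ge2$ of components remains undetermined.
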